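# On the Cost of Learning Mixtures Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achlioptas and McSherry showed that spectral projection keeps two means of a mixture apart if their distance exceeds $\sigma(1/w_i+1/w_j)^{1/2}$, and that at this distance the mixture can be invisible to second moments. We ask what it costs to go below their threshold, and find that it is the first step of a staircase. For every $t$ and every sufficiently large set of comparable weights, we construct Gaussians separated by $c\sigma(1/w_i+1/w_j)^{1/(2t)}$ whose mixture shares $2t+1$ moments with a single spherical Gaussian. This separation is optimal up to the constant $c$. With matching algorithms, the construction determines how the number of samples needed for efficient learning grows with the dimension $d$, the lower bounds holding for low-degree polynomials and statistical queries. For $k$ equal weights, $k$ even, this number jumps from $d$ to $d^{3/2}$ at separation $\sigma\sqrt{2k}$, and to $d^2$ at $\sigma\sqrt k$, both with sharp constants. For each $t\ge2$ it then jumps from $d^t$ to $d^{t+1}$ at separation $\Theta(\sigma k^{1/(2t)})$.

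**Keywords:** Gaussian mixtures, spectral projection, moment matching, sum of squares, low-degree polynomials, statistical queries.

## 1 Introduction

A Gaussian mixture in $\mathbb R^d$ produces a sample by picking a label $i\in\{1,\dots,k\}$ with probability $w_i$ and drawing from $N(\mu_i,\Sigma_i)$. We assume a known bound $\sigma^2$ on all directional variances and scale it to 1, so that $\Sigma_i\preceq I$. The covariances are otherwise unknown. We write $\Delta=\min_{i\ne j}\|\mu_i-\mu_j\|$, and call the weights *balanced* if $w_{\max}\le\rho w_{\min}$ for a fixed constant $\rho$. To *learn* the mixture is to output $k$ points, one within $\Delta/5$ of each mean. Assigning a new sample to the nearest of these points then errs with probability at most $ke^{-\Delta^2/25}$.

Vempala and Wang [19] learned spherical mixtures by projecting the data onto its top $k$ singular vectors. Achlioptas and McSherry [1] determined what this projection does for general covariances. It moves $\mu_i-\mu_j$ by at most $(1/w_i+1/w_j)^{1/2}$, and for any weights there is a mixture with exactly this separation whose second moment matrix is the identity. At a large constant multiple of this separation, nearly uniform mixtures can be learned efficiently from a number of samples nearly linear in $d$, even when the components have heavy tails [6].

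Higher moments allow less separation. Hopkins and Li [13] and Kothari and Steinhardt [14] used sums of squares to handle $\Delta=k^\gamma$ for every fixed $\gamma>0$; see also [17]. In [14], about $d^t$ samples suffice at separation of order $w_{\min}^{-1/t}$. Diakonikolas, Kane, Pittas and Zarifis [7] proved that statistical query algorithms need the equivalent of $d^{\Omega(1/\gamma)}$ samples, with an unspecified constant in the exponent. They also proved a bound of $d^{1.99}$ at $\Delta=\sqrt k/3$. For two components, a quadratic low-degree bound appears in [5].

These results leave two things about the threshold of [1] undetermined. The first is what happens when the separation falls below it by one percent. The second is whether it has a counterpart for each higher moment. Here we settle both. For equal weights the answer is as follows, where $\varepsilon>0$ is fixed, $k$ is large, and factors polynomial in $k$ and $\log d$ are ignored.

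| Guaranteed separation | Samples |
|---|---|
| $(2+\varepsilon)k\le\Delta^2$ | $d$ |
| $(1+\varepsilon)k\le\Delta^2\le(2-\varepsilon)k$ | $d^{3/2}$ |
| $Ck^{1/2}\le\Delta^2\le(1-\varepsilon)k$, with $k$ even | $d^2$ |
| $C_tk^{1/t}\le\Delta^2\le c_tk^{1/(t-1)}$, with $t\ge2$ | $d^t$ |

In every row we give a polynomial-time algorithm. In every row after the first we give a matching lower bound for low-degree polynomials and statistical queries. The last row holds for all balanced weights. In particular, at separation $k^\gamma$ the exponent of $d$ is $\lceil 1/(2\gamma)\rceil$ whenever $1/(2\gamma)$ is not an integer.

The main step is to match $2t+1$ Gaussian moments in $\mathbb R^r$ using only $O(r^t)$ components, at mutual distance $\Omega(\sqrt r)$. With a common covariance, as in [1, 7], the means would have to form a Gaussian design of optimal size. To our knowledge, such designs are not known to exist for general $t$; see [9]. Codes do give point sets of this size with the moments of random signs, and Carpentier and Verzelen [4] used them in lower bounds for clustering. Kuperberg [15] obtained cubature formulas of this size by taking sums of such signs. However, a sum of independent signs has negative fourth cumulant, so it cannot imitate a Gaussian. We cancel the unwanted cumulants by letting the same pseudorandom variables that generate the means also generate the variances.

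## 2 Techniques and Results

Throughout, $t$, $\rho$ and $\varepsilon\in(0,1/2]$ are fixed and the weights are balanced, so that $1/(\rho k)\le w_i\le\rho/k$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on these parameters. The notation $o(1)$ refers to $k\to\infty$, uniformly in $d$, and "with high probability" means with probability $1-o(1)$. The notation $O^*(\cdot)$ hides factors polynomial in $k$ and $\log d$. For matrices, $\|\cdot\|$ is the spectral norm.

### 2.1 Spectral Projection from Second and Third Moments

We first record the perturbation bound of [1] in the form that we need. Let $A$ be a $d\times n$ matrix of $n=k^3d$ samples. Let $P_A$ be the projection onto its top $k$ left singular vectors, and put $\nu_i=(I-P_A)\mu_i$. Whenever we ask for more than $d$ vectors, we take all $d$.

**Lemma 1 (after [1]).** *With high probability, $\sum_iw_i\nu_i\nu_i^T\preceq(1+o(1))I$.*

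*Proof.* Let $\bar w_i,\bar\mu_i,\bar\Sigma_i$ be the empirical statistics of label $i$. By standard Gaussian and binomial estimates, with high probability all $i$ satisfy $\bar w_i=(1+o(1))w_i$, $\|\bar\mu_i-\mu_i\|=o(1)$ and $\|\bar\Sigma_i\|\le1+o(1)$.

Replacing each column of $A$ by the empirical mean of its label gives a matrix of rank at most $k$. By the optimality of $P_A$,
$$\|(I-P_A)A\|^2\le n\Big\|\sum_i\bar w_i\bar\Sigma_i\Big\|\le(1+o(1))n.$$
The claim follows because $\sum_i\bar w_i\bar\mu_i\bar\mu_i^T\preceq AA^T/n$. □

For equal weights, Lemma 1 says that a mean moves by at most about $\sqrt k$. Third moments reduce this by a factor of $\sqrt2$. To use them we unfold the third moment tensor and delete the diagonal terms of its Gram matrix, a device familiar from tensor completion [16]. Draw $n$ fresh samples $x_a$, put $y_a=(I-P_A)x_a$, and form
$$B=\frac1{n^2}\sum_{a\ne b}\langle y_a,y_b\rangle^2\,y_ay_b^T.$$
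Let $P_B$ be the projection onto the span of the range of $P_A$ and the top $k^2+k$ eigenvectors of $B$.

**Theorem 1.** *For equal weights and a suitable $n=O^*(d^{3/2})$, with high probability every $i$ satisfies $\|\mu_i-P_B\mu_i\|^2\le(1/2+o(1))k$.*

*Proof.* Fix $P_A$ as in Lemma 1. Then $y$ is a mixture of Gaussians $N(\nu_i,S_i)$ with $S_i\preceq I$ and $\|\nu_i\|^2\le2k$. Below, $\Lambda$ denotes a sufficiently large fixed power of $k\log n$. We choose $n=O^*(d^{3/2})$ so that $\Lambda^2d^{3/2}/n=o(1)$.

Let $W$ be the span of the $\nu_i$. In $\mathbb R^d\otimes\mathbb R^d$, let $\Pi$ be the orthogonal projection onto the span of $W\otimes W$ and $S_1,\dots,S_k$. Put
$$\phi=\Pi(y\otimes y),\qquad \psi=(I-\Pi)(y\otimes y),\qquad X=y\psi^T,\qquad T=\frac1n\sum_ay_a\phi_a^T.$$
Then $T$ has rank at most $k^2+k$, and
$$B=TT^T-\frac1{n^2}\sum_a\|\phi_a\|^2y_ay_a^T+\frac1{n^2}\sum_{a\ne b}X_aX_b^T.\tag{1}$$
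We will show that the last two terms are small.

Given the label $i$, the vector $y\otimes y$ has mean $S_i+\nu_i\nu_i^T$, which lies in the range of $\Pi$. Its covariance is at most $10kI$, since $\operatorname{Var}(y^TMy)\le2\|M\|_F^2+4\|M\nu_i\|^2$ for symmetric $M$. Thus, given the label, $\mathbf E\psi\psi^T\preceq10kI$ and $\mathbf E\|\phi\|^2=O(d+k^3)$.

By hypercontractivity, a nonnegative polynomial of degree at most 4 in Gaussian variables has $L^p$ norm at most $Cp^2$ times its mean. Taking $p=\log n$ shows that $\max_a\|\phi_a\|^2\le\Lambda d$ with high probability. Also $\|\sum_ay_ay_a^T\|=O(kn)$ with high probability. Hence the middle term of (1) has norm $o(1)$.

For the last term, note first that for a unit vector $u$,
$$(\mathbf EX)^Tu=(I-\Pi)\,\frac1k\sum_i\big(S_iu\otimes\nu_i+\nu_i\otimes S_iu\big).$$
Lemma 1 and the inequality $\|YZ\|_F\le\|Y\|_F\|Z\|$ give $\|\mathbf EX\|\le3$.

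Next, for any fixed set $\mathcal I$ of indices and any fixed matrix $H$ with $d^2$ columns and at most $d^2$ rows,
$$\mathbf E\Big\|\frac1n\sum_{a\in\mathcal I}(X_a-\mathbf EX)H^T\Big\|\le\frac{\Lambda}{\sqrt n}\big(\sqrt d\,\|H\|+\|H\|_F\big).\tag{2}$$
To prove (2), we use the matrix Rosenthal inequality [18]. For independent centered $d_1\times d_2$ matrices $Z_a$, it bounds $\mathbf E\|\sum Z_a\|$ by $O(\log(d_1+d_2))$ times
$$\Big\|\sum\mathbf EZ_aZ_a^T\Big\|^{1/2}+\Big\|\sum\mathbf EZ_a^TZ_a\Big\|^{1/2}+\big(\mathbf E\max_a\|Z_a\|^2\big)^{1/2}.$$
Here $XH^T=y(H\psi)^T$. Conditioning on the labels and using Hölder's inequality and hypercontractivity, we find for unit vectors $u,u'$ that
$$\mathbf E\|H\psi\|^2\langle u,y\rangle^2\le Ck^2\|H\|_F^2,\qquad \mathbf E\|y\|^2\langle u',H\psi\rangle^2\le Ck^2d\|H\|^2,$$
and that $\mathbf E\max_a\|y_a\|^2\|H\psi_a\|^2\le Ck^2(\log n)^4d\|H\|_F^2$. Since $n\ge d$, this gives (2).

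Now let $\mathcal I$ be a uniformly random set of indices, and put
$$H_1=\frac1n\sum_{a\in\mathcal I}X_a,\qquad H_2=\frac1n\sum_{a\notin\mathcal I}X_a.$$
The last term of (1) equals $4\mathbf E_{\mathcal I}H_1H_2^T$. Fix $\mathcal I$. Applying (2) with $H=I$ and with $H=\mathbf EX$ gives
$$\mathbf E\|H_2\|\le3+2\Lambda d/\sqrt n,\qquad \mathbf E\|H_2(\mathbf EX)^T\|\le9+6\Lambda\sqrt{d/n}.$$
The matrix $H_2$ is independent of $H_1$ and has $d$ rows, so a third application gives
$$\mathbf E\|H_1H_2^T\|\le\mathbf E\|(\mathbf EX)H_2^T\|+2\Lambda\sqrt{d/n}\;\mathbf E\|H_2\|=O(1).$$
By Markov's inequality, $\|B-TT^T\|\le\sqrt k$ with high probability.

Let $u$ be any unit vector with $P_Bu=0$. By Weyl's inequality and the rank of $T$, we have $u^TBu\le\sqrt k$, and hence $\|T^Tu\|^2\le2\sqrt k$. If $v$ is the projection of $u$ onto $W$, then
$$\frac1n\sum_a\langle u,y_a\rangle\langle v,y_a\rangle^2=u^TT(v\otimes v)=O(k^{1/4}).$$
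The projection of $y^{\otimes3}$ onto $\mathbb R^d\otimes W\otimes W$ has mean squared norm at most $\Lambda d$. By Chebyshev's inequality, its empirical mean is within $o(1)$ of its expectation with high probability. So, simultaneously for all such $u$, the left side above is within $o(1)$ of
$$\frac1k\sum_j\Big(\langle u,\nu_j\rangle^3+\langle u,\nu_j\rangle\big(v^TS_jv+2u^TS_jv\big)\Big).$$
The terms involving $S_j$ contribute $O(1)$ by Lemma 1. Therefore $\sum_j\langle u,\nu_j\rangle^3=o(k^{3/2})$.

Finally, take $u$ in the direction of $\mu_i-P_B\mu_i$, whose length is $\tau=\langle u,\nu_i\rangle$. The cube $\tau^3$ must be cancelled by the others, so
$$\tau^3\le\Big(\sum_{j\ne i}\langle u,\nu_j\rangle^2\Big)^{3/2}+o(k^{3/2})\le\big((1+o(1))k-\tau^2\big)^{3/2}+o(k^{3/2}).$$
This forces $\tau^2\le(1/2+o(1))k$. □

### 2.2 Combining Projection, Moment Certificates and Single-Linkage

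Our clustering procedure uses moments of order $2t$ in the whole space, and moments of order 4 in the range of a given orthogonal projection $P$. The underlying idea, that a set with bounded moments cannot straddle distant components, comes from [13, 14]. We also need the following certificate, where *sos* means a sum of squares of polynomials in $v$.

**Fact ([14, Theorem 1.1]).** *If $g_1,\dots,g_n$ are drawn from $N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\preceq I$ and $n\ge(2d\log(dt/\delta))^t$, then with probability at least $1-\delta$ the form $C_t\|v\|^{2t}-\frac1n\sum_a\langle g_a,v\rangle^{2t}$ is sos.*

Let $K$ be a large constant depending on $t$, and let $\ell=\lceil k\log^2k\rceil$.

**Link**$(x_1,\dots,x_n;P,t)$:

1. Find a distribution on triples $(a,b,c)$ of sample indices that is invariant under permuting the triple, has $a$ uniform, and has $\Pr[b\mid a]\le2\rho k/n$ for all $a,b$. Require also, for every $a$, that the following forms be sos:
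$$K\|v\|^{2t}-\mathbf E\big[\langle x_b-x_c,v\rangle^{2t}\mid a\big],\qquad K\|v\|^4-\mathbf E\big[\langle P(x_b-x_c),v\rangle^4\mid a\big].$$
2. List the points $m_a=\mathbf E[x_b\mid a]$ for $\ell$ independent uniform indices $a$.
3. Draw $\ell$ fresh samples, and keep only the listed points that are nearest to at least one of them.
4. Split these points into $k$ groups by single-linkage, and return one point from each group.

Step 1 is a semidefinite program of polynomial size. As usual, we ignore the exponentially small error in solving it.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Suppose that $P$ is independent of the samples, that $\Delta^{2t}\ge k/\rho$, and that*
$$\eta:=\max_i\sum_{j\ne i}\frac1{\max\{\|\mu_i-\mu_j\|^{2t},\ \|P(\mu_i-\mu_j)\|^4\}}\le c_0.$$
*Then **Link** learns the mixture with high probability from $O^*(d^t+(\operatorname{rank}P)^2)$ samples.*

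*Proof.* Let $i(a)$ be the label of $x_a$, and put $g_a=x_a-\mu_{i(a)}$. With high probability, each label $i$ has between $w_in/2$ and $2w_in$ samples, its vectors $g_a$ have the certificate of order $2t$, and its vectors $Pg_a$ have the certificate of order 4. Assume this from now on.

Step 1 is feasible. Indeed, choose $a$ uniformly, and choose $b,c$ independently and uniformly among the samples with the same label. The sos constraints follow from the certificates, because $2^{2t-1}(y^{2t}+z^{2t})-(y-z)^{2t}$ is a nonnegative binary form and hence a sum of squares.

Now consider any feasible distribution. On the event that $i(a)=i$ and $i(b)=j$,
$$\mu_i-\mu_j=(x_a-x_c)-(x_b-x_c)-g_a+g_b.$$
Along any fixed unit vector, each of the four terms has $2t$-th moment $O(1/k)$ when restricted to this event. For the first term, use symmetry and sum the constraints conditioned on $b$ over all $b$ with label $j$. For the second, sum the constraints conditioned on $a$ over all $a$ with label $i$. For the last two, use the certificates and the uniform marginals. The same reasoning applies to fourth moments after projecting by $P$. Hence, for $j\ne i$,
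$$\Pr[i(b)=j\mid i(a)=i]\le\frac C{\max\{\|\mu_i-\mu_j\|^{2t},\ \|P(\mu_i-\mu_j)\|^4\}}.\tag{3}$$

By (3) and Markov's inequality, at least half of the indices $a$ with label $i$ satisfy both
$$\Pr[i(b)\ne i\mid a]\le C\eta\qquad\text{and}\qquad\mathbf E\big[\|\mu_{i(b)}-\mu_i\|^{2t}\mid a\big]\le Ck.$$
Fix such an $a$ and a unit vector $v$. By the bound on $\Pr[b\mid a]$, the samples $b$ with label $i$ contribute $O(1)$ to $\langle m_a-\mu_i,v\rangle$. The same bound gives $\mathbf E[\langle g_b,v\rangle^{2t}\mid a]\le Ck$. By the Cauchy–Schwarz inequality, the other samples therefore contribute $O(\eta^{1/2}k^{1/(2t)})$. For small $c_0$ and large $k$ we obtain $\|m_a-\mu_i\|\le\Delta/10$.

So with high probability the list contains a point within $\Delta/10$ of every mean. A fresh sample with label $i$ prefers a given listed point farther than $\Delta/5$ from $\mu_i$ only if it crosses a hyperplane at distance at least $\Delta/20$ from $\mu_i$. The probability that this ever happens is at most $\ell^2e^{-\Delta^2/800}=o(1)$. With high probability every label occurs among the fresh samples. Points kept by samples of the same label are within $2\Delta/5$ of each other, and points kept by samples of different labels are at least $3\Delta/5$ apart. Step 4 therefore succeeds. □

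## 3 Results for Separated Gaussian Mixtures

The upper bounds in the table come from three choices of $P$.

**Theorem 3.** *A balanced mixture can be learned in polynomial time, with high probability,*

*(a) from $O^*(d)$ samples, if $\|\mu_i-\mu_j\|^2\ge(1+\varepsilon)(1/w_i+1/w_j)$ for all $i\ne j$;*

*(b) from $O^*(d^{3/2})$ samples, if the weights are equal and $\Delta^2\ge(1+\varepsilon)k$;*

*(c) from $O^*(d^t)$ samples, if $\|\mu_i-\mu_j\|\ge C(1/w_i+1/w_j)^{1/(2t)}$ for all $i\ne j$.*

*Proof.* For (a), run **Link** with $t=1$ and $P=P_A$. Lemma 1 and the Cauchy–Schwarz inequality give $\|\nu_i-\nu_j\|^2\le(1+o(1))(1/w_i+1/w_j)$. By Pythagoras, $\|P(\mu_i-\mu_j)\|^2\ge\varepsilon k/\rho$. Hence $\eta=O(1/k)$.

For (b), take $t=1$ and $P=P_B$. Some projected means may now coincide, but only a few at a time. Fix $i$, and let $N$ be the set of $j$ with $\|P(\mu_i-\mu_j)\|^2\le\varepsilon k/16$. Put $z_j=\mu_j-P\mu_j$. Distinct $j,l\in N$ have $\|z_j-z_l\|^2\ge(1+3\varepsilon/4)k$, so Theorem 1 gives $\langle z_j,z_l\rangle\le-\varepsilon k/4$. Then
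$$0\le\Big\|\sum_{j\in N}z_j\Big\|^2\le|N|k-|N|(|N|-1)\varepsilon k/4,$$
and so $|N|\le1+4/\varepsilon$. Hence $\eta\le4/(\varepsilon k)+k\,(16/(\varepsilon k))^2=O(1/k)$.

For (c), take $P=0$. Then $\eta\le\rho/C^{2t}$, which is at most $c_0$ for large $C$. □

## 4 Lower Bounds

Say that a mixture in $\mathbb R^r$ *collapses to order $m$* if all its moments of order at most $m$ equal those of $N(0,I)$. If it collapses to order $2t$, then Jensen's inequality along the direction of $\mu_i$ gives
$$w_i\|\mu_i\|^{2t}\le(2t-1)!!.\tag{4}$$
Its means therefore satisfy $\|\mu_i-\mu_j\|\le2\sqrt{2t}\,(1/w_i+1/w_j)^{1/(2t)}$. We will show that this bound is attained up to a constant, by all pairs at once, with one more moment matched.

### 4.1 Collapse to Every Order

We start in one dimension. The important feature of the next lemma is that the mean is linear and the variance quadratic in the underlying variables. A moment of order $j$ then has degree at most $j$ in them.

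**Lemma 2.** *There are an integer $L$, a linear form $M(z)=\sum_{l\le L}a_lz_l$ with $a_1>0$, and a quadratic form $V(z)$ with $0\le V\le1/2$ on $[-1,1]^L$, such that the following holds. If the $z_l$ are cosines of independent uniform angles and $g$ is an independent standard normal, then $Y=M(z)+\sqrt{1-V(z)}\,g$ has the same moments as $g$ up to order $2t+1$.*

*Proof.* Let $\zeta_1,\zeta_2,\dots$ be the positive zeros of the Bessel function $J_0$. Its product formula gives, for small $\theta$,
$$\log\mathbf Ee^{\theta z_1}=\sum_l\log(1+\theta^2/\zeta_l^2)=\sum_{j\ge1}(-1)^{j-1}\alpha_j\theta^{2j},\qquad\alpha_j>0.$$
Let $Z$ be a sum of independent cosines, scaled to have variance 1. As the number of summands grows, the moments of $Z$ converge to those of $g$. So the $j$-th cumulant of $Z^2$ tends to $2^{j-1}(j-1)!>0$. Fix the number of summands large enough that
$$\log\mathbf Ee^{-\theta^2Z^2/2}=\sum_{j\ge1}(-1)^j\beta_j\theta^{2j},\qquad\beta_1,\dots,\beta_t>0.$$

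We claim that there are nonempty finite lists of positive numbers $x_l$ and $y_l$ with
$$\alpha_j\sum_lx_l^j=\beta_j\sum_ly_l^j\qquad(1\le j\le t).\tag{5}$$
Let $S\subset\mathbb R^t$ consist of the nonempty finite sums of vectors $(\alpha_jx^j)_j$ and $-(\beta_jy^j)_j$ with $x,y>0$. We must show that $0\in S$.

Sums of $t$ vectors of the first kind cover some ball, with center $p$ and radius $\delta$, because the Jacobian is a nonzero multiple of a Vandermonde determinant. Letting $x,y\to\infty$ shows that every nonzero linear functional takes both signs on $S$. So the convex cone generated by $S$ is $\mathbb R^t$, and we can write $-p=\sum_l\lambda_ls_l$ with $\lambda_l>0$ and $s_l\in S$. For a large integer $N$, the point $s=\sum_l\lfloor N\lambda_l\rfloor s_l$ lies in $S$, and $-s/N$ is within $\delta$ of $p$. Thus $-s\in S$ as well, which proves the claim.

Now put $M=\sum_l\sqrt{x_l}\,z_l$ and $V=\sum_ly_lZ_l^2$, where $M$ and the copies $Z_l$ of $Z$ use disjoint sets of cosines. Scaling all $x_l,y_l$ by a common factor preserves (5), so we may assume that $V\le1/2$ on the cube. By (5),
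$$\log\mathbf Ee^{\theta Y}=\frac{\theta^2}2+\log\mathbf Ee^{\theta M}+\log\mathbf Ee^{-\theta^2V/2}=\frac{\theta^2}2+O(\theta^{2t+2}).\qquad\square$$

The components of our mixture will be indexed by points of the circle $\mathbb R/\mathbb Z$. Quadrature with prescribed weights is known to exist in much greater generality [10]. We include a proof because we need the nodes to be separated. Write $e(s)=e^{2\pi\mathrm is}$, and let $|s|_{\mathbb T}$ be the distance from $s$ to the nearest integer.

**Lemma 3.** *There is $c_1>0$ such that, for balanced weights and any integer $1\le D\le c_1k$, there are $s_1,\dots,s_k\in\mathbb R/\mathbb Z$ with $|s_i-s_j|_{\mathbb T}\ge w_{\min}/2$ for $i\ne j$, and with $\sum_iw_ie(ns_i)=0$ for $1\le|n|\le D$.*

*Proof.* Let $F$ be the de la Vallée Poussin kernel minus 1. It is a real trigonometric polynomial of degree at most $2D$ and mean zero, with $\hat F(n)=1$ for $1\le|n|\le D$ and $\int|F|\le4$. Bernstein's inequality gives $\int|F'|=O(D)$. Let $G$ be its antiderivative of mean zero.

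Cut the circle into arcs of lengths $w_i$, with midpoints $u_i$. Let $\mathcal P$ be the compact convex set of real trigonometric polynomials $p$ of degree at most $2D$ with $|p|\le w_{\min}/4$. Define
$$\Phi(p)(y)=(F*p)(y)+\sum_iw_iG\big(y-u_i-p(u_i)\big).$$
This is continuous in $p$ and has degree at most $2D$ in $y$. We show that it lies in $\mathcal P$.

For small $c_1$, Bernstein's inequality gives $|p'|\le1/2$ and $|p''|=O(D)$. For $0\le\lambda\le1$, the map $s\mapsto s+\lambda p(s)$ is thus a diffeomorphism of the circle with derivative at least $1/2$. Fix $y$ and let $f(s)=G(y-s-p(s))$. A change of variables gives $\int|f''|=O(D)$, so the midpoint rule yields
$$\sum_iw_if(u_i)=\int f+O(Dw_{\max}^2).$$
By Taylor's formula,
$$f(s)=G(y-s)-p(s)F(y-s)+p(s)^2\int_0^1(1-\lambda)F'\big(y-s-\lambda p(s)\big)\,d\lambda.$$
Integrating, we get $\int f=-(F*p)(y)+O(Dw_{\min}^2)$. Altogether $|\Phi(p)|=O(Dw_{\max}^2)$, which is at most $w_{\min}/4$ for small $c_1$.

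By Brouwer's theorem, $\Phi$ has a fixed point $p$. The points $s_i=u_i+p(u_i)$ are separated as required. For $1\le|n|\le D$, comparing Fourier coefficients in $\Phi(p)=p$ gives $\hat G(n)\sum_iw_ie(-ns_i)=0$, and $\hat G(n)\ne0$. □

**Theorem 4.** *For every $t\ge1$, every sufficiently large $k$ and all balanced weights $w_1,\dots,w_k$, there is a Gaussian mixture with these weights, in dimension $r\le k^{1/t}$, that collapses to order $2t+1$. Its covariances are diagonal with $I/2\preceq\Sigma_i\preceq I$, and*
$$\|\mu_i-\mu_j\|\ge c\,(1/w_i+1/w_j)^{1/(2t)}\qquad\text{for all }i\ne j.$$

*Proof.* The plan is to take $r$ independent copies of Lemma 2, and replace all their angles by multiples of a single angle.

*The construction.* Put $R=2t+2$, and let $q$ be the largest prime with $D:=R^3q^t\le c_1k$. By Bertrand's postulate, $D=\Theta(k)$. By the theorem of Bose and Chowla [2], there are $q$ integers in $[1,q^t]$ such that distinct multisets of $t$ of them have distinct sums. By padding, the same holds for multisets of any common size less than $t$.

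Let $r=\lfloor q/L\rfloor=\Theta(k^{1/t})$. Choose distinct elements $b_{hl}$ of this set, for $h\le r$ and $l\le L$. Independently choose uniform bits $\xi_{hl}\in\{0,1\}$ and uniform phases $\varphi_{hl}$. Put
$$n_{hl}=R(b_{hl}+Rq^t)+\xi_{hl},\qquad z_{hl}(s)=\cos(2\pi n_{hl}s+\varphi_{hl}),$$
and write $z_h=(z_{h1},\dots,z_{hL})$. With $s_i$ as in Lemma 3, define
$$\mu_i=\big(M(z_h(s_i))\big)_{h\le r},\qquad\Sigma_i=\operatorname{diag}\big(1-V(z_h(s_i))\big)_{h\le r}.$$

*The moments.* Consider a signed sum $\sum\pm n_{hl}$ of at most $2t+1$ terms, with repetitions allowed. Its absolute value is at most $D$. Suppose that it vanishes. Since $|\sum\pm\xi_{hl}|<R$, we have $\sum\pm(b_{hl}+Rq^t)=0$. Since $|\sum\pm b_{hl}|<Rq^t$, there are equally many plus and minus signs, and so at most $t$ of each. By the Bose–Chowla property, each pair $(h,l)$ occurs equally often with the two signs.

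Now expand a polynomial of degree at most $2t+1$ in the $z_{hl}(s)$ into exponentials, and average it over the $s_i$ with weights $w_i$. By Lemma 3 and the previous paragraph, the terms that survive are exactly those in which every angle cancels formally. These are also the terms that survive when the angles are independent and uniform, so the two averages agree.

By Wick's formula, each moment of order $j$ of $N(\mu_i,\Sigma_i)$ is a fixed polynomial of degree at most $j$ in the $z_{hl}(s_i)$. Up to order $2t+1$, the mixture therefore has the moments of $r$ independent copies of $Y$. By Lemma 2, these are the moments of $N(0,I)$. This holds for every choice of the bits and phases.

*The separation.* Fix $i\ne j$ and let $u=|s_i-s_j|_{\mathbb T}\ge1/(2\rho k)$. The squared coordinates $(\mu_i-\mu_j)_h^2$ are independent and bounded by a constant. Averaging over the phases gives
$$\mathbf E(\mu_i-\mu_j)_h^2=2\sum_la_l^2\,\mathbf E\sin^2(\pi n_{hl}u)\ge8a_1^2\,\mathbf E|n_{h1}u|_{\mathbb T}^2.\tag{6}$$
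Let $n_h$ be the value of $n_{h1}$ when $\xi_{h1}=0$, and let $\delta>0$ be a small constant. We claim that (6) is at least $a_1^2\delta^2$ for at least half of the $h$.

If $u\ge\delta$, this holds for every $h$, because one of $|n_hu|_{\mathbb T}$ and $|(n_h+1)u|_{\mathbb T}$ is at least $\delta/2$.

If $u<\delta$, it suffices to show that $|n_hu|_{\mathbb T}\ge\delta$ for half of the $h$. Suppose not. The $t$-fold sums of the offending $n_h$ then give at least $(r/2)^t/t!=\Omega(k)$ distinct integers $N\in[1,D]$ with $|Nu|_{\mathbb T}\le t\delta$. However, each such $Nu$ is within $t\delta$ of one of at most $Du+2$ integers. So the number of such $N$ is at most
$$(Du+2)(2t\delta/u+1)=O(\delta k)+2.$$
The implied constants in both counts are independent of $\delta$. For small $\delta$ and large $k$ this is a contradiction, which proves the claim.

By Hoeffding's inequality, $\|\mu_i-\mu_j\|^2\ge cr$ except with probability $e^{-\Omega(r)}$. Since $r=\Theta(k^{1/t})$, a union bound shows that some choice of bits and phases works for all pairs. Finally, $1/w_i+1/w_j\le2\rho k$. □

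### 4.2 From Collapse to Sample Complexity

Let $\mathcal A$ be a mixture in $\mathbb R^r$, and let $U$ be an $r\times d$ matrix with orthonormal rows. Write $\mathcal A_U$ for the mixture with means $U^T\mu_i$ and covariances $I-U^T(I-\Sigma_i)U$. It has the same weights and separation as $\mathcal A$.

When $\Delta\ge k^{\Omega(1)}$, any learner also distinguishes $\mathcal A_U$ from $N(0,I_d)$. Given its output $\hat\mu_1,\dots,\hat\mu_k$, test whether a fresh sample $x$ has $\langle x,\hat\mu_i\rangle>\|\hat\mu_i\|\log k$ for some $i$. Under $N(0,I_d)$ this has probability $o(1)$. Under $\mathcal A_U$, all means but at most one have norm at least $\Delta/2$, and these satisfy $\langle\mu_i,\hat\mu_i\rangle\ge\|\hat\mu_i\|\Delta/10$. So the probability is $1-o(1)$.

We bound the cost of this distinguishing task in two standard models. In the statistical query model, the oracle $\mathrm{VSTAT}(n)$ stands in for $n$ samples. It returns the expectation $p$ of a chosen $[0,1]$-valued function to within $\max\{1/n,\sqrt{p(1-p)/n}\}$. The passage from matched moments to hardness is due to Diakonikolas, Kane and Stewart [8], and is used for subspaces in [7]. For the low-degree method see [12]. We repeat the calculation in order to keep the loss polynomial in $k$.

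**Theorem 5.** *Fix $m\ge2$. Let $\mathcal A$ be a balanced mixture in dimension $r\le\min(k,d)$, with $\varepsilon I\preceq\Sigma_i\preceq I$, that collapses to order $m$.*

*(a) Let $U$ be uniformly random, and let $f$ be a polynomial of degree at most $J$ in $n$ samples. If $\kappa:=n(k^4J/d)^{(m+1)/2}\le c$, then*
$$\big|\mathbf E_U\mathbf E_{\mathcal A_U}f-\mathbf E_{N(0,I)}f\big|^2\le C\kappa\operatorname{Var}_{N(0,I)}f.$$

*(b) If an algorithm distinguishes every $\mathcal A_U$ from $N(0,I)$ with $Q$ queries to $\mathrm{VSTAT}(n)$, then*
$$n\ge c\left(\frac d{k^4(k+\log(Qd))}\right)^{(m+1)/2}.$$

*Proof.* Let $h_j$ be the expectation under $\mathcal A$ of the $j$-th Hermite tensor, divided by $\sqrt{j!}$. Then $h_1=\dots=h_m=0$. Under component $i$, the Hermite tensor has expectation $\mathbf E(\mu_i+\mathrm ig)^{\otimes j}$, where $g\sim N(0,I-\Sigma_i)$. By (4), $\|\mu_i\|^2\le\rho k$. Hence
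$$\|h_j\|_F^2\le(\rho k+r+2j)^j/j!\le(Ck)^j.$$
Consider the likelihood ratios of $\mathcal A_U$ and $\mathcal A_{U'}$ with respect to $N(0,I)$. Their parts of degree $j$ have inner product
$$\gamma_j=\langle h_j,(UU'^T)^{\otimes j}h_j\rangle,\qquad\text{so that}\qquad|\gamma_j|\le(Ck\|UU'^T\|_F)^j.\tag{7}$$
If $U,U'$ are independent and uniform, each entry of $UU'^T$ is distributed as a coordinate of a random unit vector. Minkowski's inequality then gives $\mathbf E\|UU'^T\|_F^N\le(r\sqrt{N/d})^N$ for $N\ge2$.

For (a), expand the likelihood ratio of the $n$ samples in Hermite polynomials and apply the Cauchy–Schwarz inequality. The ratio of the left side to the variance is at most
$$\mathbf E_{U,U'}\sum_{1\le j_1+\dots+j_n\le J}\gamma_{j_1}\cdots\gamma_{j_n}.$$
There are at most $n^s2^N$ tuples with $s$ nonzero entries and sum $N$, and they contribute only if $N\ge s(m+1)$. With $x=Ck^2\sqrt{J/d}$, the total is at most $\sum_{s\ge1}n^s\sum_{N\ge s(m+1)}x^N=O(\kappa)$.

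For (b), we use [11, Corollary 3.12], as stated for testing in [7]. Suppose that $s$ distributions have centered likelihood ratios with squared norms at most $\beta$, and pairwise inner products at most $\gamma$ in absolute value. Then distinguishing them from the reference distribution takes at least $s\gamma/\beta$ queries to $\mathrm{VSTAT}(1/(6\gamma))$.

The likelihood ratio of component $i$ has squared norm at most $\varepsilon^{-r/2}e^{\|\mu_i\|^2}$, so by convexity we may take $\beta=e^{Ck}$. Draw $s=\lceil2Q\beta d^{m+1}\rceil$ independent matrices $U$. With positive probability, every pair has $\|UU'^T\|_F\le Cr\sqrt{\log(sk)/d}$. Then (7) gives $|\gamma_j|\le y^j$, where $y=Ck^2\sqrt{(k+\log(Qd))/d}$. If $y>1/2$ the claim is trivial. Otherwise take $\gamma=2y^{m+1}$. Since $s\gamma/\beta>Q$, we must have $n\ge1/(6\gamma)$. □

**Theorem 6.** *For large $k$ and $d\ge k$, the bounds of Theorem 5 hold for some mixture, with the following exponent $(m+1)/2$:*

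*(a) $3/2$, for any balanced weights, with $\|\mu_i-\mu_j\|^2=(1-\varepsilon)(1/w_i+1/w_j)$;*

*(b) $2$, for equal weights and even $k$, with $\Delta^2=(1-\varepsilon)k$;*

*(c) $t+1$, for any balanced weights, with $\|\mu_i-\mu_j\|\ge c(1/w_i+1/w_j)^{1/(2t)}$.*

*Proof.* Let $e_1,e_2,\dots$ be the standard basis vectors. For (a), we center and shrink the example of [1]. With $\omega=(\sqrt{w_1},\dots,\sqrt{w_k})$, take $\mu_i=\sqrt{1-\varepsilon}\,(e_i/\sqrt{w_i}-\omega)$ and the common covariance $I-(1-\varepsilon)(I-\omega\omega^T)$. This mixture collapses to order 2.

For (b), we use a cross-polytope, as in [3]. Take the means $\pm\sqrt{(1-\varepsilon)k/2}\,e_h$ in $\mathbb R^{k/2}$ and the common covariance $\varepsilon I$. The second moment matrix is $I$ and the odd moments vanish, so the mixture collapses to order 3.

For (c), use Theorem 4. □

Each part of Theorem 6 lies just below the separation in the corresponding part of Theorem 3. Together, the two theorems give the table in the introduction.

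**Remark:** Theorems 5 and 6 concern two restricted models of computation. They are evidence about general polynomial-time algorithms, but prove nothing about them. Conversely, we do not claim that the algorithms of Theorem 3 can be run in those models at the same cost.

**Remark:** Scaling $M$ and $V$ further in Lemma 2 puts every covariance in Theorem 4 between $(1-\delta)I$ and $I$, at the cost of a factor of order $\sqrt\delta$ in the separation. So the last row of the table persists, with different constants, for components within any fixed distance of being spherical.

**Remark:** The example of [1] has identical covariances and allows arbitrary weights. Theorem 4 uses distinct covariances and balanced weights. We leave open how far either restriction can be relaxed.
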